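# Spanning-tree leaves decide the hardness of bounded monomial convexification on intersections of two-variable cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex envelope; Monomial; Two-variable cone; Max leaf number; Complexity dichotomy

**AMS Classification 2020:** 90C26; 90C60; 68Q25; 52A20

## Abstract

Yang and Zhang showed that a bounded monomial in at least three variables has a flat lower envelope on a two-variable cone, because the cone leaves a coordinate free. We ask how hard the envelope is to compute when such cones are placed on the edges of a connected graph, so that no coordinate is free. The answer depends on the max leaf number, the largest number of leaves in a spanning tree. We take rational data and positive integer exponents, and count the degree of the monomial in the input size $L$. If the max leaf number is bounded, the envelope can be evaluated to any given accuracy in time $L^{O(\log L)}$. This covers cycles and the subdivisions of any fixed connected graph, although the extreme rays of such cones encode a partition problem. On stars, evaluation is NP-hard. Hence, unless NP has quasi-polynomial algorithms, the problem is NP-hard on a class closed under connected minors exactly when the class contains all stars. The proof shows that only quasi-polynomially many patterns of tight constraints along a path can be optimal when the two end values are held fixed. Whether polynomial time suffices remains open.

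## 1. Introduction

Consider the monomial

$$f(x)=\prod_{i=1}^n x_i^{a_i},\qquad a\in\mathbb Z^n_{>0},\qquad \beta:=\sum_{i=1}^n a_i, \tag{1}$$

and a graph $G=(N,E)$ on $N=\{1,\dots,n\}$, $n\ge2$. Each edge $ij$ has a fixed orientation and bounds $0<p_{ij}<q_{ij}$. The corresponding two-variable cones intersect in

$$W_G:=\{x\in\mathbb R^n_+:\ p_{ij}x_i\le x_j\le q_{ij}x_i\ \text{ for all } ij\in E\}, \tag{2}$$

which we assume is not $\{0\}$. For $0\le\ell<u<\infty$, put $T_{\ell,u}:=\{x\in W_G:\ell\le f(x)\le u\}$. The lower envelope is

$$\operatorname{vex}f(x):=\inf\big\{z:(x,z)\in\operatorname{conv}\{(y,w):y\in T_{\ell,u},\ w\ge f(y)\}\big\}. \tag{3}$$

For a single edge, Belotti [1] found this envelope when $n=2$. Yang and Zhang [2] proved that it is the constant $\ell$ when $n\ge3$. Their argument moves a compensating coordinate, and they remark that further ratio cones can block the motion. If $G$ is disconnected, two components can still be scaled against each other, so we assume throughout that $G$ is connected.

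The question addressed here is: *for which connected graphs can the envelope still be computed?* It is the question a solver faces after branching on several ratios. We study two problems with rational data, in which $F:=f^{1/\beta}$.

- **Envelope.** Given $\bar x\in\operatorname{conv}T_{\ell,u}$ and $\varepsilon>0$, compute $\operatorname{vex}f(\bar x)$ to within $\varepsilon$.
- **Cut.** Given $c\in\mathbb Q^n$, decide whether $c^\top x\le F(x)$ for all $x\in W_G$.

The *size* $L$ of an instance is its binary length, including that of $\varepsilon$, plus the degree $\beta$. The *max leaf number* $\operatorname{ml}(G)$ is the largest number of leaves in a spanning tree of $G$.

**Theorem 1.1 (Dichotomy).**

*(a) For each fixed $k$, Envelope and Cut can be solved in time $L^{O(\log L)}$ on connected graphs with $\operatorname{ml}(G)\le k$.*

*(b) On stars, with all exponents equal to one, Envelope is NP-hard under Turing reductions and Cut is coNP-hard.*

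*(c) Let $\mathcal H$ be a class of connected graphs closed under taking connected minors, and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{O(\log^2 n)})$. Then Envelope is NP-hard on $\mathcal H$ if and only if $\mathcal H$ contains all stars.*

The substance of the theorem is part (a) for graphs with cycles. On a cycle, an extreme ray of $W_G$ is obtained by choosing one of the two bounds on all edges but one. The remaining edge then imposes a two-sided knapsack constraint on these choices. If $p_{ij}=1/q_{ij}$, deciding whether some ray is tight on every edge is the NP-hard Product Partition problem [3]. One might therefore expect a single cycle to be hard. Under the assumption in (c) it is not, and neither is any bounded number of long paths joined at their ends.

The proof compares two solutions that are optimal along a path with fixed end values. Their logarithmic ratio may oscillate many times, but the amplitude must decay geometrically away from its maximum. Under a sign condition, two such oscillations cannot be placed side by side. This allows the path to be halved at polynomial cost.

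The closest earlier results are the single-edge formulas of [1,2]. On boxes, explicit monomial hulls are known in low dimension [4,5], for a common ratio of bounds [6], and when at most one lower bound is positive [7]. Graph structure has been used to classify box-constrained quadratic programs, where the parameter studied is treewidth [8]. Cones of the form (2) also occur in differential privacy, where cycles obstruct universally optimal mechanisms [9]. We know of no earlier subexponential algorithm for (3) on cycles.

Several tools are borrowed. Exchanging two solutions for their maximum and minimum is standard in lattice programming [10]. Our halving recursion has the shape of Gusfield's bound for parametric shortest paths [11]. The structure of graphs with few leaves goes back to Kleitman and West [12]. Part (b) uses the familiar device of squaring a subset sum; see [13,14] for related hardness results.

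Section 2 counts and enumerates the patterns that can be optimal along a path. Section 3 proves Theorem 1.1. Section 4 discusses separation and limitations.

## 2. Methods

### 2.1. Notation and convexity preliminaries

Put $\alpha_i:=a_i/\beta$, so that $F(x)=\prod_i x_i^{\alpha_i}$ is concave and positively homogeneous. Since $G$ is connected, nonzero points of $W_G$ are strictly positive. The slice

$$\Delta:=\{x\in W_G:x_1=1\}$$

is a polytope whose coordinates lie between $2^{-O(L)}$ and $2^{O(L)}$. Let $V$ be its vertex set.

An edge is *tight* at $x$ if one of its two inequalities holds with equality. At a point of $V$ the tight edges contain a spanning tree. Otherwise a tight component not containing vertex $1$ could be scaled both up and down.

Let $\mathcal C:=\{c:c^\top v\le F(v)\text{ for all }v\in V\}$. By concavity and homogeneity, Cut is the membership problem for $\mathcal C$. For $x\in W_G$, linear programming duality gives

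$$P(x):=\min\Big\{\sum_{v\in V}w_vF(v):\ \sum_{v\in V}w_vv=x,\ w\ge0\Big\}=\max_{c\in\mathcal C}c^\top x. \tag{4}$$

The function $P$ is convex and homogeneous, with $0<P\le F$ away from the origin. The following routine reduction extends the two-dimensional formula of [1].

**Lemma 2.1 (Removing the value bounds).** *For $x\in\operatorname{conv}T_{\ell,u}$, we have $\operatorname{vex}f(x)=\max\{\ell,P(x)^\beta\}$.*

*Proof.* The right side is convex and at most $f$ on $T_{\ell,u}$, which gives "$\ge$". For the converse we may assume $x\ne0$.

The inequalities $F\ge\ell^{1/\beta}$ and $P\le u^{1/\beta}$ pass from $T_{\ell,u}$ to its convex hull. Thus $r:=\max\{\ell^{1/\beta},P(x)\}$ satisfies $P(x)\le r\le F(x)$ and $\ell\le r^\beta\le u$. Let $Z:=\{y\in W_G:F(y)=1\}$. Then $x/F(x)\in Z$, and $x/P(x)\in\operatorname{conv}Z$ by (4). Hence $x\in\operatorname{conv}(rZ)$. Finally, $rZ\subseteq T_{\ell,u}$ and $f=r^\beta$ on $rZ$. ∎

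We use the following form of the ellipsoid method.

**Theorem 2.2 (Optimization from membership; [15, Section 4.3]).** *Suppose a compact convex set is given by a weak membership oracle, together with a rational ball inside it and one containing it. For a rational linear objective and $\varepsilon>0$, one can find a point within $\varepsilon$ of the set whose objective value is within $\varepsilon$ of the optimum. The oracle running time is polynomial in the encoding length of the data, including $\varepsilon$.*

### 2.2. Exchange inequalities along a path

Fix $c\in\mathbb Q^n$. A *segment* is a path in $G$ whose vertices have degree at most two in $G$ and whose weight $\mu:=\sum_i\alpha_i$, summed over the path, is at most $1/5$.

Label a segment by an integer interval $I=[s,t]$, with edge $i$ joining $i$ and $i+1$. Write its constraints as $p_i\le x_{i+1}/x_i\le q_i$, and let $K_I\subseteq\mathbb R^I_{>0}$ be their solution set. For vectors indexed by $I$, inner products and products run over $I$.

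A *corner* is a point of $K_I$ at which every edge is tight. Its *pattern* $\sigma$ has $\sigma_i=+1$ if the ratio on edge $i$ is $q_i$, and $\sigma_i=-1$ if it is $p_i$. A pattern determines its corner up to scale.

**Definition 2.3 (Stability).** A point $x\in K_I$ is *stable* if

$$c^\top(y-x)\le\prod_{i\in I}(y_i/x_i)^{\alpha_i}-1\qquad\text{for all }y\in K_I\text{ with }y_s=x_s,\ y_t=x_t. \tag{5}$$

We write $\Sigma(I)$ for the set of patterns of stable corners.

Two properties follow directly from (5).

- **(S1)** The restriction of a stable point to a subsegment is stable.
- **(S2)** Let $\kappa>0$. If $y$ minimizes $\kappa\prod_i w_i^{\alpha_i}-c^\top w$ among all $w\in K_I$ with the same end values as $y$, then $y/(\kappa\prod_i y_i^{\alpha_i})$ is stable.

A *state* is a stable corner $x$, with pattern $\sigma$, together with multipliers $\lambda_{s-1},\dots,\lambda_t$ such that

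$$\lambda_i-\lambda_{i-1}=\alpha_i-c_ix_i\quad(s\le i\le t),\qquad\sigma_i\lambda_i\ge0\quad(s\le i<t). \tag{6}$$

A state is *left-balanced* if $\lambda_{s-1}=0$, *right-balanced* if $\lambda_t=0$, and *balanced* if both hold. States restrict to states on subsegments. Reversing the segment negates $\sigma$ and $\lambda$ and interchanges left and right.

A *balanced corner* is the corner of a balanced state. It satisfies $c^\top x=\mu$, so it is determined by its pattern.

**Lemma 2.4 (Multipliers).** *Every stable corner belongs to a state.*

*Proof.* Put $\Lambda_i:=\sum_{k=s}^i(\alpha_k-c_kx_k)$. Let $i<j$ be edges of opposite signs. For small $\eta>0$, multiplying $x_{i+1},\dots,x_j$ by $1+\eta\sigma_j$ gives an admissible $y$ in (5). Letting $\eta\to0$ yields $\sigma_j(\Lambda_j-\Lambda_i)\ge0$. Thus $\Lambda$ is at least as large on every positive edge as on every negative edge. Adding a suitable constant to $\Lambda$ gives (6). ∎

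For corners $x,x'$ we study the sequence $\delta=\ln(x'/x)$, taken coordinatewise. It rises across edge $i$ exactly when $(\sigma_i,\sigma_i')=(-1,+1)$. It falls exactly when $(\sigma_i,\sigma_i')=(+1,-1)$.

**Lemma 2.5 (Exchange inequalities).** *Let $(x,\lambda)$ and $(x',\lambda')$ be states on $I$, and let $\delta=\ln(x'/x)$.*

*(a) If $J$ is a maximal interval on which $\delta>h$, and $s,t\notin J$, then*

$$h+\sum_{i\in J}\alpha_i(\delta_i-h)\ge0. \tag{7}$$

*(b) If both states are left-balanced and $\delta_{j+1}<\delta_j$, then*

$$\sum_{i=s}^j\alpha_i(e^{\delta_i}-1)\ge0. \tag{8}$$

*Proof.* (a) On $J$ put $y=e^{-h}x'$ and $y'=e^hx$. Elsewhere put $y=x$ and $y'=x'$. On $J$ and its two neighbors, $y=\max(x,e^{-h}x')$ and $y'=\min(x',e^hx)$. Ratio constraints are preserved by scaling and by coordinatewise maxima and minima, so $y,y'\in K_I$.

Let $g:=\sum_{i\in J}\alpha_i(\delta_i-h)>0$. Since $y'-x'=-e^h(y-x)$, stability of $x$ and $x'$ gives

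$$c^\top(y-x)\le e^g-1,\qquad-e^hc^\top(y-x)\le e^{-g}-1.$$

Hence $0\le e^h(e^g-1)+e^{-g}-1=(e^g-1)(e^h-e^{-g})$, which is (7).

(b) Put $\rho=e^\delta$. By (6),

$$\alpha_i(\rho_i-1)=\rho_i(\lambda_i-\lambda_{i-1})-(\lambda_i'-\lambda'_{i-1}).$$

Summation by parts gives

$$\sum_{i=s}^j\alpha_i(\rho_i-1)=\rho_j\lambda_j-\lambda_j'-\sum_{i=s}^{j-1}\lambda_i(\rho_{i+1}-\rho_i).$$

Where $\rho$ rises we have $\lambda_i\le0$, and where it falls we have $\lambda_i\ge0\ge\lambda_i'$. Every term on the right is therefore nonnegative. ∎

Divide a nonconstant sequence into its $r\ge1$ maximal monotone *runs*, ignoring flat steps. Its *turning values* $d_0,\dots,d_r$ are the values at the ends of these runs. They are alternately *peaks* and *valleys*. We call $d_j$ *interior* if $0<j<r$.

**Lemma 2.6 (Geometric decay).** *Let $d_0,\dots,d_r$ be the turning values of the logarithmic ratio $\delta$ of two distinct balanced corners.*

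*(a) Peaks are nonnegative and valleys are nonpositive.*

*(b) Every interior $d_j$ is nonzero and satisfies $\min\{|d_{j-1}|,|d_{j+1}|\}\le|d_j|/4$.*

*(c) For $Q\ge1$, at most $3+\log_2Q$ indices $j$ satisfy $|d_j|\ge\|\delta\|_\infty/Q$.*

*Proof.* Interchanging the corners negates $\delta$, so in (a) and (b) it suffices to treat peaks.

(a) For an interior peak, let $h$ increase to $d_j$ in (7). If $d_0$ is a peak, apply (8) to the first falling edge. The case of $d_r$ follows by reversal.

(b) Take $h=\max\{d_{j-1},d_{j+1}\}\le0$, and let $J$ be the maximal interval around the peak on which $\delta>h$. Then (7) gives $|h|\le\mu(d_j+|h|)$, so $|h|\le d_j/4$. If $d_j=0$, this forces $h=0$, which contradicts $h<d_j$.

(c) Let $|d_m|$ be largest. If $d_j$ is interior and $|d_j|\le|d_{j-1}|$, then (b) forces $|d_{j+1}|\le|d_j|/4$. By induction and symmetry, $|d_{m\pm k}|\le4^{1-k}|d_m|$ for $k\ge1$. The bound follows. ∎

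The next lemma is the key step. It prevents independent oscillations on the two sides of a vertex.

**Lemma 2.7 (Forbidden junction).** *Let $m\in I$. Suppose that each of $\gamma$, $\delta$ and $\gamma+\delta$ is the logarithmic ratio of two balanced corners on $I$, and that $\|\gamma\|_\infty,\|\delta\|_\infty\le\ln2$. Then the following cannot both hold:*

- *$\gamma$ is constant on $[m,t]$, has at least two runs, and its last run falls;*
- *$\delta$ is constant on $[s,m]$, has at least two runs, and its first run rises.*

*Proof.* Suppose both hold. Let $A$ be the last peak of $\gamma$ and $B$ the first peak of $\delta$. Both are interior. By Lemma 2.6, $A,B>0$, and $\gamma_m=-\zeta$, $\delta_m=-\zeta'$ with $\zeta,\zeta'\ge0$. The sequence $\gamma+\delta$ has consecutive interior turning values

$$A-\zeta',\qquad-\zeta-\zeta',\qquad B-\zeta.$$

Reversal interchanges the roles of $\gamma$ and $\delta$, so we may assume $h:=B-\zeta\le A-\zeta'$. By Lemma 2.6, $h>0$.

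Let $J$ be the maximal interval around $m$ on which $\gamma+\delta<h$. It lies strictly between the two peaks, so $\gamma\ge-\zeta$ on $J$. Let $j$ be the first edge on which $\delta$ falls. Then $J\subseteq[s,j]$, and $\delta\le B$ on $[s,j]$. Applying (7) to $-(\gamma+\delta)$ at level $-h$ gives

$$h\le\sum_{i\in J}\alpha_i(h-\gamma_i-\delta_i)\le\sum_{i=s}^j\alpha_i(B-\delta_i)\le\mu B+\sum_{i=s}^j\alpha_i\delta_i^-, \tag{9}$$

where $v^\pm:=\max\{\pm v,0\}$.

For $|v|\le\ln2$, convexity gives $e^v-1\le(v^+-\tfrac12v^-)/\ln2$. Thus (8) implies

$$\sum_{i=s}^j\alpha_i\delta_i^-\le2\sum_{i=s}^j\alpha_i\delta_i^+\le2\mu B.$$

By (9), $h\le3\mu B\le3B/5$. Therefore $\zeta=B-h\ge2B/5$.

The two valleys of $\gamma+\delta$ next to the peak $h$ are obtained by subtracting $\zeta$ from valleys of $\delta$. Both are therefore at most $-\zeta$. Lemma 2.6(b) now gives $\zeta\le h/4\le3B/20$, a contradiction. ∎

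### 2.3. Counting stable patterns

Fix a box $\mathcal B$, that is, a product of intervals, possibly the whole positive orthant. On a subsegment we use its projection. Let $\nu$, $\nu_{\rm L}$, $\nu_{\rm R}$ and $\nu_{\rm B}$ count the patterns of all, left-balanced, right-balanced and balanced states whose corner lies in $\mathcal B$.

**Lemma 2.8 (Branching occurs at balanced states).** *We have*

$$\nu([s,t])\le1+\sum_{j=s}^{t-1}\nu_{\rm R}([s,j]),\qquad\nu_{\rm R}([s,t])\le1+\sum_{j=s+1}^{t}\nu_{\rm B}([j,t]), \tag{10}$$

*and the reversed form of the second inequality holds for $\nu_{\rm L}$.*

*Proof.* Fix a pattern with corner $\xi$, and write $x=\xi/\tau$ with $\tau>0$. After multiplication by $\tau$, conditions (5), (6) and $x\in\mathcal B$ are linear in $(\tau,\tau\lambda)$. In these coordinates the states with the given pattern form a convex set.

Suppose both extensions of a pattern $\sigma$ on $[s,j]$ occur among the states on $[s,j+1]$. Restricting them gives two states with pattern $\sigma$, one with $\lambda_j\ge0$ and one with $\lambda_j\le0$. A convex combination is right-balanced. Hence

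$$\nu([s,j+1])\le\nu([s,j])+\nu_{\rm R}([s,j]).$$

A single vertex has only the empty pattern, so summing gives the first inequality.

For the second, extend right-balanced states to the left in the same way. The equation $\lambda_t=0$ survives both the restriction and the convex combination. ∎

**Theorem 2.9 (Few stable patterns).** *For every segment $I$, $|\Sigma(I)|\le L^{O(\log L)}$, with an absolute constant in the exponent.*

*Proof.* By Lemmas 2.4 and 2.8, it suffices to bound the number of balanced corners on an arbitrary segment.

*Step 1: narrow boxes.* Call a box *narrow* if it has the form $\prod_i[b_i,2b_i]$. Let $D(k)\ge1$ be the least integer bounding the number of balanced corners in a narrow box, over all segments with at most $k$ edges. Clearly $D(1)\le2$.

For $k\ge2$, split such a segment at a vertex $m$ into two parts with at most $\lceil k/2\rceil$ edges each. Let $\mathcal D$ be the set of balanced corners in the box. Their logarithmic ratios are bounded by $\ln2$ in absolute value. We distinguish two kinds of $x\in\mathcal D$.

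- $x$ is *of the first kind* if there is no $x'\in\mathcal D$, with the same pattern on $[m,t]$, such that $\ln(x'/x)$ has at least two runs and its last run falls.
- $x$ is *of the second kind* if there is no $x''\in\mathcal D$, with the same pattern on $[s,m]$, such that $\ln(x/x'')$ has at least two runs and its first run rises.

By Lemma 2.7, every $x\in\mathcal D$ is of at least one kind.

Take two corners of the first kind with the same pattern on $[m,t]$. Their logarithmic ratio is monotone, since otherwise either it or its negative would violate the definition. Their patterns are therefore comparable coordinatewise. A chain of patterns has at most $k+1$ members, so at most $(k+1)\nu_{\rm R}([m,t])$ corners are of the first kind. In the same way, at most $(k+1)\nu_{\rm L}([s,m])$ are of the second kind. With (10) this gives

$$D(k)\le2(k+1)^2D(\lceil k/2\rceil),\qquad\text{hence}\qquad D(n)\le n^{O(\log n)}. \tag{11}$$

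*Step 2: covering by narrow boxes.* A balanced corner equals $\mu\xi/c^\top\xi$, where $\xi$ is the rational corner with the same pattern and $\xi_s=1$. The positive rational $c^\top\xi$ has length $O(L)$. Hence $|\log_2x_i|\le M$ for all balanced corners $x$, with an integer $M=O(L)$.

Choose $\theta$ uniformly in $[0,1)$. Call $x$ *good* if every number $\log_2x_i-\theta$ is at distance at least $1/(4n)$ from $\mathbb Z$. Each corner is good with probability at least $1/2$. Fix $\theta$ so that at least half of the balanced corners are good, and put

$$h_i(x):=\lfloor\log_2x_i-\theta\rfloor.$$

Corners with the same vector $h(x)$ lie in one narrow box.

Encode $h(x)$ by the set of pairs $(i,v)\in I\times\{-M-1,\dots,M\}$ with $v\le h_i(x)$. Suppose the sets of the good corners shatter $r$ pairs, and list these pairs by increasing first coordinate. Some good $x'$ has a set containing exactly the odd-numbered pairs, and some good $x$ has a set containing exactly the even-numbered ones. Then $h(x')-h(x)$ alternates strictly in sign along $r$ distinct indices.

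At these indices $|\log_2(x_i'/x_i)|\ge1/(2n)$, because both corners are good. At every index this quantity is at most $2M$. Each maximal interval on which $\ln(x'/x)$ has constant strict sign contains a turning value of largest modulus on that interval. Lemma 2.6(c) therefore gives $r\le3+\log_2(4nM)$.

By the Sauer–Shelah lemma [16,17], a family of subsets of a $g$-element set that shatters no set of more than $d$ elements has at most $(g+1)^d$ members. The good corners thus occupy $(nM)^{O(\log(nM))}$ narrow boxes. Multiplying by $2D(n)$ proves the theorem. ∎

### 2.4. Computational protocol

Stability is itself a nonconvex optimality condition. It can nevertheless be tested from the lists for shorter segments.

**Proposition 2.10 (Enumeration).** *The sets $\Sigma(I)$, for all segments $I$, can be computed exactly in time $L^{O(\log L)}$.*

*Proof.* We proceed by increasing length. On at most two vertices, every corner is stable. For a longer segment $[s,t]$, property (S1) shows that it suffices to test the two extensions of each pattern in $\Sigma([s,t-1])$. Let $\xi$ be the corner of such an extension, with $\xi_s=1$.

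For each edge $j$ and each pair of patterns in $\Sigma([s,j])\times\Sigma([j+1,t])$, form the vector $y$ with these patterns and with $y_s=\xi_s$, $y_t=\xi_t$. Let $Y$ be the list of those vectors that lie in $K_I$. We claim that $\xi/\tau$ is stable if and only if

$$c^\top(y-\xi)\le\tau\Big(\prod_i(y_i/\xi_i)^{\alpha_i}-1\Big)\qquad\text{for all }y\in Y. \tag{12}$$

Stability says that $\xi$ minimizes the concave function $\tau\prod_i(w_i/\xi_i)^{\alpha_i}-c^\top w$ over the polytope $\{w\in K_I:w_s=\xi_s,\ w_t=\xi_t\}$. Some vertex $y$ attains the minimum. At most one edge is not tight at $y$, since the coordinates between two such edges could be scaled both up and down. By (S2) and (S1), $y\in Y$. This proves the claim.

It remains to decide whether some $\tau>0$ satisfies (12). This is done by comparing the resulting lower and upper bounds on $\tau$ in pairs. Each comparison asks for the sign of a number

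$$r_0+r_1Q_1^{1/\beta}+r_2Q_2^{1/\beta},$$

where the $r_i$ and the positive $Q_i$ are rationals of length polynomial in $L$. Such a number is algebraic of degree at most $\beta^2\le L^2$ and has polynomial logarithmic height. By Liouville's inequality [18, Section 3.5], it is zero or has modulus at least $2^{-\operatorname{poly}(L)}$. Its sign can therefore be found in polynomial time. Theorem 2.9 bounds the lengths of all the lists. ∎

## 3. Results

### 3.1. The lower envelope on graphs with few leaves

Let $b(G)$ be the number of edges that have an endpoint of degree at least three. We include a crude bound in the spirit of [12].

**Lemma 3.1.** *If $\operatorname{ml}(G)\le k$, then $b(G)\le k^4$.*

*Proof.* Every forest in $G$ extends to a spanning tree. Applying this to a star shows that all degrees are at most $k$.

Choose a maximal set of vertices of degree at least three with pairwise distances at least three. Their stars are disjoint. A tree with $r$ vertices of degree at least three has at least $r+2$ leaves, so the set has at most $k-2$ members. Every vertex of degree at least three is within distance two of the set. Thus $b(G)\le k(k-2)(k^2+1)\le k^4$. ∎

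**Theorem 3.2 (Algorithm).** *On a connected graph $G$, Cut and Envelope can be solved in time $L^{O((b(G)+1)\log L)}$.*

*Proof.* Let $U$ consist of vertex $1$ and all vertices of degree at least three. Then $G-U$ is a disjoint union of paths. Scan each path. Whenever the accumulated weight exceeds $1/5$, move the current vertex into $U$ and restart the count. At most four vertices are moved, and afterwards every component of $G-U$ is a segment.

At most $b':=b(G)+10$ edges meet $U$, and deleting them leaves a forest. Hence a spanning tree $H$ omits at most $b'$ edges of $G$. Also, $H-U$ has at most $b'$ components, each of which is a segment.

A *candidate* consists of:

1. a spanning tree $H$;
2. one of the two bounds for each edge of $H$ that meets $U$;
3. a pattern in $\Sigma(I)$ for each component $I$ of $H-U$.

It determines a rational vector $x$ with $x_1=1$. By Theorem 2.9 and Proposition 2.10, all candidates can be listed in time $L^{O(b'\log L)}$.

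Let $x^*\in V$ minimize $F(x)-c^\top x$ on $\Delta$, and let $H$ be a spanning tree of edges tight at $x^*$. Let $I$ be a component of $H-U$. The interior vertices of $I$ have no neighbors outside $I$. Thus replacing $x^*_I$ by a point of $K_I$ with the same end values keeps us in $\Delta$. Property (S2), with $\kappa=\prod_{i\notin I}(x_i^*)^{\alpha_i}$, shows that the pattern of $x_I^*$ lies in $\Sigma(I)$. So $x^*$ is a candidate.

Consequently $c\notin\mathcal C$ if and only if some candidate $x\in W_G$ satisfies $c^\top x>0$ and $(c^\top x)^\beta>f(x)$. These are rational tests, and Cut is solved.

For Envelope we use (4). Since $F(x)\ge\min_ix_i$, the set $\mathcal C$ contains a ball of radius $2^{-O(L)}$ about the origin. The points of $V$ are rational of polynomial length, and $F\le2^{O(L)}$ on $V$. By Cramer's rule, the maximum in (4) is therefore attained in a ball of radius $2^{\operatorname{poly}(L)}$.

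Apply Theorem 2.2 to the intersection of $\mathcal C$ with this ball, using Cut as the oracle. The queries have length polynomial in $L$. Since $\beta\le L$, polynomially many digits of $P(\bar x)$ determine $\max\{\ell,P(\bar x)^\beta\}$ to within $\varepsilon$. Lemma 2.1 completes the proof. ∎

Lemma 3.1 and Theorem 3.2 prove Theorem 1.1(a).

### 3.2. Sharpness of the leaf assumption

**Theorem 3.3 (Many leaves encode Subset Sum).** *Given a connected graph $G$, a spanning tree with at least $m\ge3$ leaves, and a Subset Sum instance with $m$ items, one can construct in polynomial time ratio bounds on $G$ and a rational vector $c$ with the following properties, where $a=(1,\dots,1)$.*

*(a) The instance has a solution if and only if $c\notin\mathcal C$.*

*(b) The instance can be decided in polynomial time with an Envelope oracle for this cone.*

*Proof.* Index the positive integer items $w_i$ by $m$ leaves of the tree, and label the vertices so that vertex $1$ is not a leaf. Let $w_0$ be the target. Put

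$$w(S):=\sum_{i\in S}w_i,\qquad B:=\sum_{i\ne0}w_i,\qquad\rho:=\frac1{8B^3},\qquad r_i:=1+\rho w_i.$$

For a chosen leaf $i$ with tree neighbor $j$, impose $x_j\le x_i\le r_i^nx_j$. Give the other tree edges the bounds $[1,1+\eta]$, with $\eta>0$ chosen below. Give the edges outside the tree bounds wide enough to be redundant.

For a set $S$ of items, let $v^S$ have coordinates $r_i^n$ for $i\in S$ and $1$ elsewhere. Then

$$F(v^S)=\prod_{i\in S}r_i=1+\rho w(S)+\frac{\rho^2}2\Big(w(S)^2-\sum_{i\in S}w_i^2\Big)+R_S,$$

where $0\le R_S\le(\rho B)^3=\rho^2/8$. The expression

$$g(S):=1+\rho w(S)+\frac{\rho^2}2\Big(2w_0w(S)-w_0^2-\sum_{i\in S}w_i^2+\frac12\Big)$$

is affine in the indicator vector of $S$. Since $v_1^S=1$, there is a rational $c$ of polynomial length with $c^\top v^S=g(S)$ for all $S$. Thus

$$F(v^S)-c^\top v^S=\frac{\rho^2}2\Big((w(S)-w_0)^2-\frac12\Big)+R_S. \tag{13}$$

This is at most $-\rho^2/8$ if $w(S)=w_0$, and at least $\rho^2/4$ otherwise.

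Each vertex of $\Delta$ agrees with some $v^S$ up to a factor $(1+\eta)^{\pm n}$ in each coordinate, and every $S$ occurs. Choose $\eta$ of polynomial length so that this perturbation changes (13) by at most $\rho^2/16$. Then $\min_V(F-c^\top v)$ is at most $-\rho^2/16$ for a solvable instance, and at least $\rho^2/8$ otherwise. This proves (a).

For (b), take $\ell=0$ and $u\ge1$ with $f\le u$ on $\Delta$. By Lemma 2.1, the oracle evaluates $P^n$, and hence $P$, on $\Delta$. This gives a weak membership oracle for

$$\{(x,z):x\in\Delta,\ P(x)\le z\le u+1\}.$$

In the coordinates $(x_2,\dots,x_n,z)$, this set has explicit inner and outer balls of polynomial encoding length. By (4), the minimum of $z-c^\top x$ over it equals $\min_V(F-c^\top v)$. Theorem 2.2 approximates this minimum closely enough to distinguish the two cases. ∎

Applied to stars, Theorem 3.3 gives Theorem 1.1(b). It also applies to ladders and to combs, so bounded degree and bounded treewidth together do not remove the hardness.

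### 3.3. The classification

*Proof of Theorem 1.1(c).* If $\mathcal H$ contains all stars, apply part (b).

Otherwise $\operatorname{ml}$ is bounded on $\mathcal H$. Indeed, contracting the non-leaf vertices of a spanning tree with $m\ge3$ leaves, and deleting the other edges, produces the star with $m$ leaves. By part (a), Envelope is then solvable on $\mathcal H$ in time $2^{O(\log^2L)}$. This bound is preserved under polynomial-time Turing reductions, so NP-hardness would contradict the assumption. ∎

## 4. Discussion

### 4.1. Certificates and separation

Theorem 3.2 produces certificates as well as values. If $c\notin\mathcal C$, it returns a rational point of $W_G$ that violates $c^\top x\le F(x)$.

When it evaluates the envelope at $\bar x$, it finds an approximate maximizer $c$ in (4). Since $\mathcal C$ contains a known ball about the origin, shrinking $c$ slightly places it in $\mathcal C$. The convex inequality

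$$z\ge\max\big\{\ell,\ \big((c^\top x)^+\big)^\beta\big\}$$

is then valid for the lower epigraph hull. Its right side is within the prescribed accuracy of the envelope at $\bar x$.

### 4.2. Limitations and implications

The running time is quasi-polynomial. We do not know whether a polynomial algorithm exists, even for cycles, or whether the bound in Theorem 2.9 is attained. The algorithm has not been implemented, and we have not optimized its exponent.

The degree $\beta$ is part of the input size, so exponents written in binary are not covered. Individual bounds on the variables are not covered either. The reduction in Theorem 3.3 gives only weak NP-hardness and does not exclude approximation schemes.

For ratio branching, the results separate two ways of tying all the variables together. Comparing every variable with one reference variable produces a star, on which the exact envelope is NP-hard. Comparing variables along a chain, and adding a bounded number of further comparisons, keeps $b(G)$ bounded and falls under Theorem 3.2.

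## 5. Conclusion

When two-variable cones connect all the variables of a bounded monomial, the difficulty of its lower envelope is governed by the leaves of spanning trees. With the degree counted in the input size, bounded max leaf number gives a quasi-polynomial algorithm, including on graphs with cycles, while stars give NP-hardness. On classes closed under connected minors these two cases are exhaustive.

## Notations

| Symbol | Meaning |
|---|---|
| $\beta$; $\alpha$; $F$ | Degree; normalized exponents $a/\beta$; geometric mean $f^{1/\beta}$ |
| $W_G$; $\Delta$; $V$ | Ratio cone; its slice $x_1=1$; vertices of the slice |
| $\mathcal C$; $P$ | Linear underestimators of $F$ on $W_G$; their upper envelope |
| $L$ | Binary input length plus $\beta$ |
| $\operatorname{ml}(G)$; $b(G)$ | Max leaf number; number of edges meeting a vertex of degree at least three |
| $K_I$; $\mu$ | Feasible set and weight of a segment $I$ |
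| $\sigma$; $\lambda$; $\Sigma(I)$ | Pattern; multipliers; set of stable patterns |
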